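# Intrinsic limits to the efficiency of cross-tree algorithms in Bayesian phylogenetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain Monte Carlo (MCMC) algorithms that move between phylogenetic trees often mix poorly, and one may hope that better proposals will cure the problem. Here we show that there is a limit to what proposals can achieve, even when the data come from a single tree and the substitution model is correct. We construct trees for $n$ species, with sequences of length polynomial in $n$, for which the posterior and maximum likelihood recover almost all true clades. Yet no polynomial-time algorithm recovers a constant fraction of them, unless the planted-clique conjecture is false. For MCMC we also prove bounds that need no conjecture. A true clade with posterior probability near 1 can be missed for $n^{\Omega(\log n)}$ iterations, or for $e^{\Omega(n)}$ iterations if external branches are long. This holds for every rearrangement scheme with at most that many neighbors per tree, for arbitrary data-informed proposals within the scheme, and with tempering. For standard samplers, and for the sampler that draws branch lengths from their exact posterior, it holds from a random starting tree.

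## 1 Introduction

Bayesian phylogenetics treats each tree topology as a statistical model, with the branch lengths as its parameters, and explores the trees by trans-model MCMC. Much effort has gone into the design of cross-tree proposals (Lakner et al., 2008; Zhang et al., 2020). Jiao et al. (2026) derived two guidelines: favor models of high posterior probability, and draw their parameters from a distribution close to the posterior. They attributed the low efficiency of tree search partly to the number of parameters and partly to shortcomings of current algorithms. They also left open the value of tempering and population MCMC.

Theory has so far dealt mainly with particular moves or with artificial data. Mossel and Vigoda (2006) proved that standard moves mix slowly on a mixture of two five-species trees. With so few species, the bottleneck between topologies disappears if every topology can be proposed. Štefankovič and Vigoda (2011) proved rapid mixing for very long sequences from a single tree whose branches are all short and of comparable length.

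Finding the maximum likelihood (ML) tree is NP-hard for worst-case alignments (Chor and Tuller, 2006; Roch, 2006). For sufficiently long sequences generated on trees with well-resolved branches, it can be found in polynomial time (Roch and Sly, 2017). The closest hardness result for model-generated data is that of Mossel and Roch (2006). It encodes noisy parities using singular transition matrices, which do not occur in standard substitution models.

The basic question for the designer of proposals thus remains. Suppose the model is correct and the data strongly support a clade. Is there always an efficient algorithm that finds it? Would it suffice to follow both guidelines exactly? Would larger rearrangements or heated chains suffice?

We give negative answers. We first show that, under the planted-clique conjecture, posterior sampling and ML estimation are intractable on data generated under the Jukes–Cantor (JC) model. We then prove unconditional bounds for MCMC. The mechanism is an entropy barrier of the kind known for planted cliques and sparse principal components (Jerrum, 1992; Ben Arous et al., 2020; Chen et al., 2023). The additional difficulty here is that the posterior ranges over all binary trees, whose $2n-3$ branch lengths are free to fit noise.

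## 2 Overview of cross-tree MCMC algorithms

### 2.1 The model and the posterior

A state is $\omega=(\tau,t)$, where $\tau$ is an unrooted binary topology for $n$ species and $t$ is the vector of branch lengths. Under the JC model, the nucleotide is copied along branch $e$ with probability $\theta_e=e^{-4t_e/3}$. With probability $\lambda_e=1-\theta_e$ it is *refreshed*, that is, redrawn uniformly from $\{1,2,3,4\}$. The transition matrix is $K_{\theta_e}$, where
$$K_\theta(r,s)=\theta\,\mathbf 1\{r=s\}+(1-\theta)/4 .$$
Let $p_\omega(y)$ be the probability of site pattern $y$. The data are $L$ independent sites.

The prior is uniform on topologies, with independent exponential branch lengths of any fixed mean. For $0\le\beta\le1$, the heated posterior $\pi_\beta$ is proportional to the prior times the likelihood to the power $\beta$. We write $\pi=\pi_1$.

### 2.2 Proposals and mixing efficiency

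A *rearrangement scheme* assigns to each topology a set $\mathcal N(\tau)\ni\tau$ of neighbors. The relation is symmetric and is fixed before the data are seen. Its *size* is $\max_\tau|\mathcal N(\tau)|$. Nearest-neighbor interchange (NNI), subtree pruning and regrafting (SPR), and tree bisection and reconnection all have size $O(n^3)$.

The *ideal sampler* follows the two guidelines exactly (cf. Zanella, 2020; Gagnon, 2021). It proposes $\tau'\in\mathcal N(\tau)$ with probability
$$q(\tau,\tau')\propto q_0(\tau,\tau')\,\pi(\tau')^\alpha,\qquad 0\le\alpha\le1, \tag{1}$$
where $q_0$ does not depend on the data. It then draws branch lengths from $\pi(t\mid\tau')$ and applies the Metropolis–Hastings (MH) rule. The sampled topologies form an MH chain with target $\pi(\tau)$.

We measure performance by the largest absolute error $\Delta$ in the estimated posterior probabilities of splits (Lakner et al., 2008; Jiao et al., 2026). A run that never visits a split of posterior probability $1-o(1)$ has $\Delta=1-o(1)$.

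### 2.3 The generating trees

Our generating trees describe a rapid radiation. Choose disjoint sets $A_1,\dots,A_m$ of $k$ species uniformly at random, and let $A_0$ contain the remaining species. The species of $A_0$ are joined to a central node. The species of each clade $A_i$ are joined to a node of their own, which is joined to the center by a branch with refresh probability $\lambda$. Every external branch has length $b$, and we put $\theta=e^{-4b/3}$.

Let $p_*$ be the site-pattern distribution of this tree, and $p_0$ that of the star tree ($\lambda=0$). A topology *contains* $A_i$ if one of its branches separates $A_i$ from all other species.

The polytomies may be resolved by branches of positive length at most $L^{-2}$. This changes the distribution of the data by $O(n/L)$ in total variation, so all results also hold for binary generating trees. All limits are taken as $n\to\infty$.

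## 3 The case of many clades: a limit for all algorithms

In **setting I**, $b>0$ is fixed and
$$L=n^{20},\quad m=\lfloor n^{0.7}\rfloor,\quad \tfrac12n^{0.1}\le k\le2n^{0.1},\quad \tfrac14\sqrt n\le L\lambda\le\sqrt n. \tag{2}$$

In the planted-clique problem, each edge of a graph on $v$ vertices is present independently with a fixed probability $\xi$. A uniformly chosen set of $\lfloor v^{0.4}\rfloor$ vertices is then made into a clique. The *planted-clique conjecture* asserts that no randomized polynomial-time algorithm finds this clique with probability bounded away from zero. It is usually stated for $\xi=\frac12$ and for all clique sizes $o(\sqrt v)$ (Jerrum, 1992; Brennan and Bresler, 2020).

**Theorem 1.** *Consider setting I.*

*(a) With probability $1-o(1)$, the topologies that contain all but at most $n^{0.6}$ of the $m$ clades have total posterior probability $1-o(1)$, and they include every ML tree.*

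*(b) Let $0<\xi\le(1-\theta)/(1+3\theta)$. Suppose that, for all large $n$ and all $k,\lambda$ in eq. 2, a randomized polynomial-time algorithm returns a topology containing on average at least a fraction $f$ of the clades. Then a randomized polynomial-time algorithm solves the planted-clique problem at edge density $\xi$ with probability at least $f-o(1)$.*

The proof occupies SI texts 1–3.

Under the conjecture, therefore, no polynomial-time algorithm can find an ML tree with probability bounded away from zero throughout setting I. Nor can one sample from a distribution whose total variation distance from the posterior is bounded away from 1. This applies to all methods, including adaptive MCMC, sequential Monte Carlo and learned proposals. The density $\xi=\frac12$ covers every $b\ge\frac34\log5\approx1.21$, and the conjecture at smaller constant densities covers every $b>0$.

The reduction turns vertices into species and sites. One clique carries too little signal to outweigh the noise that a whole tree can fit. We therefore hide it among many simulated clades of the same kind. Together these outweigh the noise, and an algorithm cannot tell which clade came from the graph.

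## 4 The case of one clade: unconditional limits for MCMC

Fix $b_0>0$. SI text 4 specifies constants $\delta,\epsilon>0$ that depend only on $b_0$. Let $a$ be any sufficiently large fixed integer. In **setting II** there is one clade $A=A_1$, the length $b\ge b_0$ may depend on $n$, and
$$k=\lceil200\,\theta^{-2}\log n\rceil\le\epsilon n,\qquad L=n^a,\qquad\lambda=n^{-9}L^{-1/2}. \tag{3}$$
Define
$$T=(n/k)^{\delta k/12}. \tag{4}$$
For any fixed $b$, however small, $T=n^{\Omega(\log n)}$. If $k\ge\epsilon n/2$, which corresponds to $b\sim\frac38\log n$, then $T=e^{\Omega(n)}$.

### 4.1 Arbitrary proposals and heated chains

Fix a rearrangement scheme of size at most $T$. Fix also at most $T$ inverse temperatures $\beta_j\in[0,1]$, with $\beta_1=1$. A *coupled sampler* is any Markov kernel with two properties:

- It leaves $\prod_j\pi_{\beta_j}$ invariant.
- Every topology after a step is a neighbor of some topology held before the step.

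The kernel may otherwise depend on the data in any way, and it need not be reversible. Single chains, parsimony weights, ideal samplers, arbitrary within-tree moves and swaps between heated chains are all allowed. When $T=e^{\Omega(n)}$, one step may combine $\Omega(n/\log n)$ SPR moves.

**Theorem 2.** *In setting II, the following hold with probability $1-o(1)$ over $A$ and the data.*

*(a) The clade $A$ has posterior probability $1-o(1)$ and is contained in every ML tree.*

*(b) There is an initial distribution from which every coupled sampler has probability $o(1)$ of visiting a tree containing $A$ within $T$ iterations. In particular, the mixing time exceeds $T$.*

Part (a) is proved in SI text 2, and part (b) in SI texts 4 and 5.

### 4.2 Random starting trees

A slow mixing time might reflect only a badly chosen start. We exclude this for two classes of single-chain samplers, each using a scheme of size at most $T$.

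- **S1.** An MH algorithm on $(\tau,t)$ whose proposal does not depend on the data, or a random choice among such algorithms with fixed probabilities. Examples are NNI with direct transfer of branch lengths, SPR with merging and splitting, weights on short branches, and multipliers with preset step sizes.
- **S2.** The ideal sampler, with $\alpha=0$ in general, and with any $\alpha\in[0,1]$ if $k\ge\epsilon n/2$.

**Theorem 3.** *In setting II, draw the initial topology from any distribution fixed in advance, and draw its branch lengths from their conditional posterior. A sampler in S1 or S2 then visits a tree containing $A$ within $T$ iterations with probability $o(1)$. The probability is over $A$, the data and the run.*

The proof is in SI text 6. Such a run reports support 0 for a true clade whose posterior probability is nearly 1.

## 5 Discussion

### 5.1 Why better proposals do not help

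The information that a site carries about a short branch can grow exponentially with the size of the clade below it. A whole clade may therefore be strongly supported while its small subsets are statistically invisible. Proposals informed by the local posterior have almost no signal to follow until many members of the clade have been assembled by chance. Exact branch-length proposals do not change this, and heating weakens the signal further.

The guidelines of Jiao et al. (2026) remain useful for moving among trees that a chain can reach. Our results identify a further cause of inefficiency, which lies in the inference problem itself.

### 5.2 The amount of data needed

Two species in the same set $A_j$ differ at a site with probability $\frac34(1-\theta^2)$. For any other pair this probability is larger by at least $\frac34\theta^2\lambda$. By Hoeffding's inequality, pairwise distances therefore find all clades once $L$ exceeds a constant times $\theta^{-4}\lambda^{-2}\log n$.

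In setting I the posterior succeeds with fewer than $\lambda^{-1.03}$ sites. In setting II, MCMC still fails at $L=\lambda^{-2a/(a+18)}$, and this exponent can be made arbitrarily close to 2. Thus MCMC may lose nearly all of the statistical advantage of likelihood over distances.

### 5.3 Limitations

The theorems are asymptotic, and the sequence lengths used in the proofs are far beyond those of real alignments. The generating trees have large unresolved parts, and we make no claim about typical trees. The exponential bound requires external branches of order $\log n$. Theorem 3 does not cover heated chains, parsimony weights or starting topologies estimated from the data. The first two are covered by theorem 2, and all three by theorem 1.

## References

Ben Arous, G., Wein, A. S., and Zadik, I. 2020. Free energy wells and overlap gap property in sparse PCA. *Proc. COLT*.

Berthet, Q. and Rigollet, P. 2013. Complexity theoretic lower bounds for sparse principal component detection. *Proc. COLT*.

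Brémaud, P. 1981. *Point Processes and Queues*. Springer.

Brennan, M. and Bresler, G. 2020. Reducibility and statistical-computational gaps from secret leakage. *Proc. COLT*.

Chen, Z., Mossel, E., and Zadik, I. 2023. Almost-linear planted cliques elude the Metropolis process. *Proc. SODA*.

Chor, B. and Tuller, T. 2006. Finding a maximum likelihood tree is hard. *J. ACM*, 53: 722–744.

Diaconis, P. and Freedman, D. 1980. Finite exchangeable sequences. *Ann. Probab.*, 8: 745–764.

Gagnon, P. 2021. Informed reversible jump algorithms. *Electron. J. Stat.*, 15.

Gingrich, T. R., Horowitz, J. M., Perunov, N., and England, J. L. 2016. Dissipation bounds all steady-state current fluctuations. *Phys. Rev. Lett.*, 116: 120601.

Jerrum, M. 1992. Large cliques elude the Metropolis process. *Random Struct. Algorithms*, 3: 347–359.

Jiao, X., Flouri, T., and Yang, Z. 2026. Mixing efficiency of trans-model Markov chain Monte Carlo algorithms with applications in Bayesian phylogenetics. arXiv:2607.07188.

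Lakner, C., van der Mark, P., Huelsenbeck, J. P., Larget, B., and Ronquist, F. 2008. Efficiency of Markov chain Monte Carlo tree proposals in Bayesian phylogenetics. *Syst. Biol.*, 57: 86–103.

Ma, Z. and Wu, Y. 2015. Computational barriers in minimax submatrix detection. *Ann. Stat.*, 43: 1089–1116.

Maes, C. and Netočný, K. 2008. Canonical structure of dynamical fluctuations in mesoscopic nonequilibrium steady states. *EPL*, 82: 30003.

Mossel, E. and Roch, S. 2006. Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 16: 583–614.

Mossel, E. and Vigoda, E. 2006. Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. *Ann. Appl. Probab.*, 16: 2215–2234.

Roch, S. 2006. A short proof that phylogenetic tree reconstruction by maximum likelihood is hard. *IEEE/ACM Trans. Comput. Biol. Bioinform.*, 3: 92–94.

Roch, S. and Sly, A. 2017. Phase transition in the sample complexity of likelihood-based phylogeny inference. *Probab. Theory Relat. Fields*, 169: 3–62.

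Semple, C. and Steel, M. 2003. *Phylogenetics*. Oxford University Press.

Štefankovič, D. and Vigoda, E. 2011. Fast convergence of Markov chain Monte Carlo algorithms for phylogenetic reconstruction with homogeneous data on closely related species. *SIAM J. Discrete Math.*, 25: 1194–1211.

Tierney, L. 1998. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.*, 8: 1–9.

Wong, W. H. and Shen, X. 1995. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Stat.*, 23: 339–362.

Zanella, G. 2020. Informed proposals for local MCMC in discrete spaces. *J. Am. Stat. Assoc.*, 115: 852–865.

Zhang, C., Huelsenbeck, J. P., and Ronquist, F. 2020. Using parsimony-guided tree proposals to accelerate convergence in Bayesian phylogenetic inference. *Syst. Biol.*, 69: 1016–1032.

# Supplemental Information

Throughout, $n$ is large. The positive constants $C,c$ depend only on the prior and on $b$ (setting I) or $b_0$ (setting II). In both settings, $\theta$ is bounded away from 1, $\theta^2\ge1/n$, $\theta^2k\ge200\log n$, and $|A_0|\ge n/2\ge k$.

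## SI text 1. Likelihood bounds and trees close to the star

Define the Hellinger distance by $h(p,p')^2=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. The total variation distance lies between $h^2/2$ and $h$. Also $|\sqrt{p(D)}-\sqrt{p'(D)}|\le h$ for every event $D$. Put $\Lambda=n\log^2n$. The first lemma uses the bracketing method of Wong and Shen (1995).

**Lemma 1.** *Let $p$ be $p_*$ or $p_0$, and let $y_1,\dots,y_{L'}$ be independent draws from $p$, with $L'\le L$.*

*(a) With probability $1-o(1)$, simultaneously for all $\omega$,*
$$\prod_j\frac{p_\omega(y_j)}{p(y_j)}\le\exp\{\Lambda-L'h(p_\omega,p)^2\}.$$

*(b) Let $\tau$ be any binary resolution of the tree defining $p$. The product is at least $\frac12$ on a set of states with topology $\tau$ and prior probability at least $2e^{-\Lambda}$.*

*Proof.* (a) Divide the states into cells by fixing the topology and, for each branch, an interval $[iL^{-3},(i+1)L^{-3}]$ containing $\theta_e$. There are $e^{O(n\log L)}$ cells.

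For one cell, define $g(y)$ by the formula for $p_\omega(y)$, with each transition probability replaced by $K_{iL^{-3}}(r,s)+L^{-3}$. Then $g\ge p_\omega$ throughout the cell, and $\sum g=(1+4L^{-3})^{2n-3}\le1+L^{-2}$. For each $\omega$ in the cell, Cauchy–Schwarz gives
$$\sum\sqrt{gp}\le\sum\sqrt{p_\omega p}+\Big(\sum(g-p_\omega)\Big)^{1/2}\le1-\tfrac12h(p_\omega,p)^2+L^{-1}.$$
Let $\bar h$ be the supremum of $h(p_\omega,p)$ over the cell. Then $\mathbb E\prod_j\sqrt{g(y_j)/p(y_j)}\le e^{1-L'\bar h^2/2}$. By Markov's inequality, the claim fails in this cell with probability at most $e^{1-\Lambda/2}$. Now sum over cells.

(b) Give the added branches length zero, and then lengthen every branch by at most $L^{-2}$. Since $K_{\theta\theta'}\ge\theta'K_\theta$ entrywise, we get $p_\omega\ge e^{-3n/L^2}p$. These states have prior probability $e^{-O(n\log L)}$, because $b\le\log n$. ∎

Let $\sigma_i$ be the nucleotide at the inner end of the external branch of species $i$. Put $P_\sigma(y)=\prod_iK_\theta(\sigma_i,y_i)$, and write $P_r$ when every $\sigma_i$ equals $r$. Thus $p_0=\frac14\sum_rP_r$.

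For a set $F$ of internal branches of $\tau$, let $\lambda^F=\prod_{e\in F}\lambda_e$. Let $Q_F$ be the average of $P_\sigma$ when the components of $\tau\setminus F$ receive independent uniform nucleotides. In particular $Q_\emptyset=p_0$. Let $S_e$ be the smaller side of the split of branch $e$, with ties broken by a fixed rule.

Finally, let $\theta_{ij}$ be the product of the $\theta_e$ along the path between species $i$ and $j$, and put $d=\max_{i\ne j}|\theta_{ij}-\theta^2|$. Since $p_\omega(y_i=y_j)=(1+3\theta_{ij})/4$,
$$d\le2h(p_\omega,p_0),\qquad d\le2h(p_\omega,p_*)+2\lambda. \tag{S1}$$

**Lemma 2.** *Suppose $d\le n^{-3}$.*

*(a) Internal branches have $\lambda_e\le Cnd$. External branches have $|\theta_i/\theta-1|\le Cnd$.*

*(b) Under $\omega$, the probability that the pattern is $y$ and that the set of refreshed internal branches is $F$ equals $(1+O(n^2d))\lambda^FQ_F(y)$.*

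*(c) If $h=h(p_\omega,p_0)\le n^{-4}$, every internal branch satisfies*
$$\lambda_e\le C\big(n^2h\,e^{-\theta^2|S_e|/4}+h^2\big).$$

*Proof.* (a) All $\theta_{ij}$ equal $\theta^2(1+O(nd))$. For an internal branch $e$, take $i,j$ from the two subtrees at one end, and $i',j'$ from the two at the other end. Then $\theta_e^2=\theta_{ii'}\theta_{jj'}/(\theta_{ij}\theta_{i'j'})$. For species $i$, take $j,j'$ from the other two subtrees at its neighboring node. Then $\theta_i^2=\theta_{ij}\theta_{ij'}/\theta_{jj'}$.

(b) By (a), the product of $\theta_e$ over internal branches outside $F$ is $1+O(n^2d)$. Each entry of $K_{\theta_i}$ is $1+O(nd)$ times the corresponding entry of $K_\theta$.

(c) Let $D$ be the event that the most frequent nucleotide in $S_e$ differs from the most frequent nucleotide in its complement, with ties broken by a fixed rule. If $j$ species share the same $\sigma_i$, Hoeffding's inequality shows that their most frequent nucleotide differs from it with probability at most $3e^{-\theta^2j/2}$. Hence $p_0(D)\le6e^{-\theta^2|S_e|/2}$.

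Under $Q_{\{e\}}$ the two sides are independent, and the most frequent nucleotide on the larger side is asymptotically uniform. So $Q_{\{e\}}(D)\ge\frac12$. By (b) and eq. S1,
$$(1-Cn^2h)\big(p_0(D)+\tfrac12\lambda_e\big)\le p_\omega(D)\le\big(\sqrt{p_0(D)}+h\big)^2 .$$
Rearranging gives (c). ∎

## SI text 2. Proof of theorems 1(a) and 2(a)

Put $\nu=e^{-\theta^2k/8}$. In setting I, $\nu$ is smaller than any power of $1/n$. In setting II, $\nu\le n^{-25}$.

**Lemma 3.** *In either setting, suppose $h(p_\omega,p_*)\le n/\sqrt L$ and $\tau$ fails to contain $m'$ of the clades. Then*
$$h(p_\omega,p_*)^2\ge c\,m'\,\theta^8\lambda^2/(\lambda+\nu).$$

*Proof.* By eq. S1, $d\le4n/\sqrt L$, so lemma 2 applies. We construct disjoint events, one for each missing clade, on which $p_\omega$ and $p_*$ differ.

*The events.* Let $A_i$ be missing. The splits of a binary tree form a maximal compatible system (Semple and Steel, 2003, ch. 3), so some split of $\tau$ conflicts with $A_i$. Hence there are $l_1,l_2\in A_i$ and $l_3,l_4\notin A_i$ on which $\tau$ induces the quartet $l_1l_3|l_2l_4$. No branch of $\tau$ separates $l_1,l_2$ from $l_3,l_4$.

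Let $I=\{l_1,\dots,l_4\}$. For $0\le j\le m$, define
$$z_j=\frac1{|A_j|}\sum_{l\in A_j\setminus I}\frac{\mathbf 1\{y_l=1\}-(1-\theta)/4}{\theta},\qquad D_i=\{z_i\ge\tfrac23,\ z_j\le\tfrac13\text{ for all }j\ne i\}.$$
Changing $I$ changes $z_j$ by at most $8/(\theta k)=o(1)$. The events $D_i$ for different missing clades are therefore disjoint.

Under $P_\sigma$, the mean of $z_j$ is within $4/k$ of the fraction of $A_j$ on which $\sigma=1$. A deviation of $\frac14$ in a given direction has probability at most $\nu$, by Hoeffding's inequality. Consequently,
$$P_\sigma(D_i)\le\nu\quad\text{if $\sigma$ is constant on $A_0\cup A_i$ apart from at most $k/4$ species.} \tag{S2}$$
To see this, use $z_0$ if the constant is 1, and $z_i$ otherwise. In particular, $p_*(D_i)\le\lambda+\nu$.

Let $(s_1,s_2,s_3,s_4)=(1,1,2,2)$. Using the external branches of $\omega$, define
$$\psi(y)=\mathbf 1_{D_i}(y)\prod_{j=1}^4\frac{\mathbf 1\{y_{l_j}=s_j\}-(1-\theta_{l_j})/4}{\theta_{l_j}}.$$
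Then $|\psi|\le2\theta^{-4}$. Given $\sigma$, the product is independent of $D_i$. Its conditional mean under $p_\omega$ is $\mathbf 1\{\sigma_I=(1,1,2,2)\}$. Under $p_*$ its conditional mean is the same indicator plus $O(nd)$.

*The mean under $p_*$.* The configuration with $\sigma=1$ on $A_i$ and $\sigma=2$ elsewhere has probability at least $(1-m\lambda)\lambda/16$. Given this configuration, $D_i$ has probability at least $1-(m+1)\nu$. Therefore
$$\mathbb E_*\psi\ge(1-o(1))\lambda/16-Cnd(\lambda+\nu)\ge\lambda/17 .$$
The error term is $o(\lambda)$ because $\nu\le\lambda$ in setting I, and $d\le4n^{10}\lambda$ in setting II.

*The mean under $p_\omega$.* The configuration $\sigma_I=(1,1,2,2)$ requires at least two refreshed internal branches. Hence
$$0\le\mathbb E_\omega\psi\le2\sum_{|F|\ge2}\lambda^FQ_F(D_i). \tag{S3}$$
In setting II this is at most $C(n^2d)^2=o(\lambda)$.

In setting I, $h=h(p_\omega,p_0)\le n/\sqrt L+\sqrt{2m\lambda}\le2n^{-9}$. We divide the sum in eq. S3 into three parts.

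- Sets with $|F|\ge3$ contribute at most $C(n^2h)^3=O(n^{-21})$.
- Pairs in which both $|S_e|\le k/8$ contribute at most $C\nu$, by eq. S2.
- The remaining pairs contribute at most $Cn^3h(n^2h\nu^{1/4}+h^2)=O(n^{-24})$, by lemma 2(c).

All three are $o(\lambda)$, since $\lambda\ge n^{-19.5}/4$.

*Conclusion.* Let $h_i^2=\sum_{y\in D_i}(\sqrt{p_\omega(y)}-\sqrt{p_*(y)})^2$. By Cauchy–Schwarz,
$$\frac{\lambda}{18}\le2\theta^{-4}\sum_{y\in D_i}|p_\omega(y)-p_*(y)|\le2\theta^{-4}\big(2h_i\sqrt{\lambda+\nu}+h_i^2\big).$$
Thus $h_i^2\ge c\theta^8\lambda^2/(\lambda+\nu)$. Sum over the missing clades. ∎

Now apply lemma 1 with $p=p_*$. States whose likelihood ratio is below $e^{-2\Lambda}$ have total posterior probability at most $e^{-\Lambda}$. Every other state, including every ML tree, satisfies $Lh(p_\omega,p_*)^2\le3\Lambda$, so lemma 3 applies to it.

In setting I this gives $m'\le C\Lambda/(L\lambda)\le n^{0.6}$. In setting II it gives
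$$3\Lambda\ge c\,m'\,n^{-4}\,n^{-18}\,n^{25}=c\,m'n^3,$$
so $m'=0$. ∎

## SI text 3. Proof of theorem 1(b)

Subsampling the adjacency matrix follows Berthet and Rigollet (2013). The conversion of its entries follows Ma and Wu (2015).

Given the graph, put $n=\lfloor v^{2/3}\rfloor$ and $v_0=\lfloor v^{0.4}\rfloor$. Choose $n$ vertices uniformly to be the species, and let $A_1$ be the unknown set of clique vertices among them. Its size $k$ is hypergeometric with mean $\sim n^{0.1}$, so it satisfies eq. 2 with probability $1-o(1)$. We run the procedure below for every $k$ in that range and analyze the run with the correct value.

*Rows.* Choose $L_0=\lfloor n^{1.4}\rfloor$ further vertices. Each gives a binary row that records its adjacencies to the species. For a clique vertex, the entries in $A_1$ equal 1. All other entries are independent Bernoulli($\xi$).

The distributions of $L_0$ draws with and without replacement from a two-color urn of $v-n$ balls differ by at most $4L_0/(v-n)$ in total variation (Diaconis and Freedman, 1980). This is $o(1)$. We may thus treat each row as coming from a clique vertex independently, with probability $(v_0-k)/(v-n)$.

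For each of the $L$ sites, take an unused row of the graph with probability $L_0/(2L)$. Otherwise generate a row of independent Bernoulli($\xi$) entries. The rows of the graph run out with probability $o(1)$. Up to an error $o(1)$, the sites therefore receive clique rows independently with probability
$$\lambda=\frac{L_0}{2L}\cdot\frac{v_0-k}{v-n}.$$
Here $L\lambda\sim\sqrt n/2$, as eq. 2 requires.

*Sites.* Choose disjoint $k$-sets $A_2,\dots,A_m$ of species uniformly. They all miss $A_1$ with probability at least $1-mk^2/n=1-o(1)$. Given this event, $(A_1,\dots,A_m)$ is a uniform tuple of disjoint sets.

At each site draw independent uniform nucleotides $r,r'$. Simulate the clades $A_2,\dots,A_m$ directly, with $r$ at the central node. For every other species, draw its nucleotide from
$$K_\theta(r',\cdot)\ \text{ if its entry is 1},\qquad\frac{K_\theta(r,\cdot)-\xi K_\theta(r',\cdot)}{1-\xi}\ \text{ if its entry is 0}.$$
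The second expression is a probability distribution because $\xi(1+3\theta)\le1-\theta$.

A Bernoulli($\xi$) entry produces the distribution $K_\theta(r,\cdot)$, and a forced 1 produces $K_\theta(r',\cdot)$. A clique row thus acts exactly as a refresh on the branch leading to $A_1$. The joint distribution of the clades and the alignment is within $o(1)$ of that in setting I. Rounding the probabilities to polynomially many bits adds a negligible error.

*Recovery.* The distribution of the alignment depends only on the unordered collection of clades. By symmetry, the returned topology contains $A_1$ with probability at least $f-o(1)$.

For each side of each of its splits, add all common neighbors in the graph and test whether the result is a clique of size $v_0$. For $A_1$ the result is the planted clique, except with probability at most $v\xi^k=o(1)$. ∎

## SI text 4. Trees unrelated to the clade carry almost no signal

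From now on we work in setting II.

### Constants and tame topologies

Take nucleotides $r_1,\dots,r_4$ and exponents $x_j\in\{0,\pm\frac12,\pm1,\pm2\}$ with $\sum_j x_j=1$. The function $\theta\mapsto\sum_s\prod_jK_\theta(r_j,s)^{x_j}$ is smooth on $[0,e^{-4b_0/3}]$. At $\theta=0$ it has value 1 and derivative 0. Hence there is $C_0\ge1$ such that, for all these choices,
$$\sum_s\prod_jK_\theta(r_j,s)^{x_j}\le e^{C_0\theta^2}. \tag{S4}$$
Set $\delta=1/(201C_0)$ and $\epsilon=\delta^2/8$. Note that $\theta^2k\le201\log n$.

Call $\tau$ *tame* if $|S_e\cap A|<\delta(|S_e|+k)$ for every internal branch $e$. A topology containing $A$ is not tame. For a fixed set $S$ and $j=\lceil\delta(|S|+k)\rceil$,
$$\mathbb P\{|S\cap A|\ge j\}\le\binom{|S|}{j}\Big(\frac kn\Big)^j\le\Big(\frac{\mathrm ek}{\delta n}\Big)^j\le\Big(\frac kn\Big)^{\delta k/2}.$$
Since $k\log(n/k)/\log n\to\infty$, a union bound over branches gives, for each fixed $\tau$,
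$$\mathbb P\{\tau\text{ is not tame}\}\le T^{-4}. \tag{S5}$$

### One marked site

Call a site *marked* if the branch leading to $A$ is refreshed. A marked site has distribution $P_{\sigma^*}$, where $\sigma^*=r'$ on $A$ and $\sigma^*=r$ elsewhere, with $r,r'$ independent and uniform. Put $R_F=Q_F/p_0$.

**Lemma 4.** *Given $A$, the following bounds hold at a marked site for every $\tau$ and $F$:*
$$\mathbb ER_F\le4n^{201C_0},\qquad\mathbb ER_F^2\le16e^{C_0\theta^2n}.$$
*If $\tau$ is tame, then also $\mathbb ER_{\{e\}}\le4n\,e^{\theta^2|S_e|/4}$ for every internal branch $e$.*

*Proof.* By convexity it suffices to fix $r,r'$ and one component $P_\sigma$ of $Q_F$. Since $p_0\ge P_r/4$,
$$\mathbb E\frac{P_\sigma}{p_0}\le4\prod_i\sum_s\frac{K_\theta(\sigma_i^*,s)K_\theta(\sigma_i,s)}{K_\theta(r,s)}\le4\exp\big(C_0\theta^2\,|\{i\in A:\sigma_i\ne r\}|\big). \tag{S6}$$
Here a factor equals 1 if $\sigma_i^*=r$ or $\sigma_i=r$, and is otherwise bounded by eq. S4. This proves the first bound. The second follows in the same way, applying eq. S4 to all $n$ factors.

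For $F=\{e\}$, the configuration $\sigma$ has a constant value $r''$ outside $S_e$. There are three cases.

- If $r''=r$, the exponent in eq. S6 is at most $C_0\delta\theta^2(|S_e|+k)\le\theta^2|S_e|/4+\log n$.
- If $|S_e|\ge4C_0k$, that exponent is at most $\theta^2|S_e|/4$.
- Otherwise, use $p_0\ge\sqrt{P_rP_{r''}}/4$. Each species outside $S_e\cup A$ now contributes the factor $\sum_s\sqrt{K_\theta(r,s)K_\theta(r'',s)}$. This is at most $\sqrt{1-\theta^2}\le e^{-\theta^2/2}$, because the two rows have total variation distance $\theta$. Each of the other species, at most $5C_0\epsilon n$ in number, contributes at most $e^{C_0\theta^2}$. The product is at most 1 by the choice of $\epsilon$. ∎

### All marked sites

Let $\mathcal D$ consist of the marks and the unmarked sites. The unmarked sites are independent draws from $p_0$, and $\mathcal D$ is independent of $A$. Let $M$ be the number of marked sites.

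Let $\ell_0(\omega)$ and $w(\omega)$ be the products of $p_\omega/p_0$ over the unmarked and the marked sites, respectively. The likelihood is proportional to $\ell=\ell_0w$. Let $Z_\beta^0(\tau)$ and $Z_\beta(\tau)$ be the prior integrals of $\ell_0^\beta$ and $\ell^\beta$ over states with topology $\tau$. Let $\pi_\beta^0$ be the heated posterior based on the unmarked sites alone.

Write $h=h(p_\omega,p_0)$ and $\gamma=n^{-3}$. Let $\mathcal E_0$ be the event that
$$M\le2L\lambda\quad\text{and}\quad\ell_0(\omega)\le\exp(n^2-Lh^2/2)\ \text{ for all }\omega .$$
This event is determined by $\mathcal D$ and has probability $1-o(1)$, by lemma 1(a). Every topology resolves the star, so on $\mathcal E_0$ lemma 1(b) gives
$$Z_\beta^0(\tau)\ge e^{-n^2}\ \text{ for all }\tau,\qquad\sum_\tau Z_\beta^0(\tau)\le e^{n^2}. \tag{S7}$$

**Lemma 5.** *There are random variables $W_\tau\ge1$, deterministic sets of states $B_\beta$, and an event $\mathcal E\subseteq\mathcal E_0$ of probability $1-o(1)$ with the following properties.*

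*(a) On $\mathcal E_0$, every tame $\tau$ has $\mathbb E(W_\tau\mid A,\mathcal D)\le1+\gamma$. If $k\ge\epsilon n/2$, the same bound holds for $W_\tau^2$.*

*(b) On $\mathcal E$, we have $1-\gamma\le w(\omega)^\beta\le W_\tau+\gamma$ whenever $\tau$ is tame and $\omega\in B_\beta$.*

*(c) On $\mathcal E$, the prior integrals of $\ell_0^\beta$ and $\ell^\beta$ over $\{\omega\notin B_\beta:\tau\text{ tame}\}$ are at most $e^{-n^3/4}$.*

*Consequently, on $\mathcal E$, for every tame $\tau$ and every $\beta\in[0,1]$,*
$$1-2\gamma\le Z_\beta(\tau)/Z_\beta^0(\tau)\le W_\tau+2\gamma. \tag{S8}$$

*Proof.* Put $\eta^2=n^3/L$. For a large constant $C$, define
$$G_\tau=Cn^2\eta\Big(1+\sum_ee^{-\theta^2|S_e|/4}R_{\{e\}}\Big)+Cn^4\eta^2\sum_Fn^{-|F|}R_F,\qquad W_\tau=\prod_{y\text{ marked}}\big(1+G_\tau(y)\big).$$

For tame $\tau$, lemma 4 gives $\mathbb EG_\tau\le Cn^4\eta+n^C/L$. Since $M\le2n^{-9}\sqrt L$,
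$$M\,\mathbb EG_\tau\le Cn^{-3.5}+n^C/\sqrt L=o(\gamma)$$
when $a$ is large. If $k\ge\epsilon n/2$, then $\theta^2n\le C\log n$. Lemma 4 then gives $\mathbb EG_\tau^2\le n^C/L$, so $M\,\mathbb EG_\tau^2=o(\gamma)$ as well. The marked sites are conditionally independent, which proves (a).

Let $\mathcal E$ be the event that $\mathcal E_0$ holds and $W_\tau\le e^{n^2}$ for all tame $\tau$. There are $e^{O(n\log n)}$ topologies, so Markov's inequality gives $\mathbb P(\mathcal E)=1-o(1)$.

Suppose $h\le n^{-4}$. Lemma 2(a) gives $\lambda^F\le Cn^4h^2n^{-|F|}$ for $|F|\ge2$. Combining this with lemma 2(b,c), we obtain for every pattern
$$1-Cn^2h\le p_\omega/p_0\le1+\max(1,h^2/\eta^2)\,G_\tau .$$
By Bernoulli's inequality,
$$e^{-CMn^2h}\le w(\omega)\le W_\tau^{\max(1,\,h^2/\eta^2)}. \tag{S9}$$
For every $\omega$ we also have $\log w\le CnM$, because $p_0\ge((1-\theta)/4)^n$.

On $\mathcal E$, for tame $\tau$ and $h\ge\eta$, it follows that $\log w\le Lh^2/n$. Use eq. S9 if $h\le n^{-4}$, and the bound $CnM$ otherwise. Hence
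$$\max(\ell_0,\ell)\le\exp(n^2-Lh^2/3)\qquad(\tau\text{ tame},\ h\ge\eta). \tag{S10}$$

*The case $\beta\ge n^{11}/L$.* Let $B_\beta=\{h^2\le\eta^2/\beta\}$. On this set $h\le n^{-4}$ and $\beta Mn^2h\le2n^{-5.5}$, so eq. S9 gives (b). Outside it, eq. S10 bounds both integrands by $e^{n^2-n^3/3}$, which gives (c).

*The case $\beta<n^{11}/L$.* Let $B_\beta$ be the set on which every external branch has $\lambda_e\ge e^{-n^3}$. There $p_\omega\ge(e^{-n^3}/4)^n$, so $\beta|\log w|\le2\beta n^4M=o(\gamma)$. This gives (b). The complement has prior probability at most $Cne^{-n^3}$, and both integrands are everywhere at most $2e^{n^2}$. This gives (c).

Eq. S8 follows from (b), (c) and eq. S7. ∎

## SI text 5. Proof of theorem 2(b)

Let $\mathcal T$ be the set of tame topologies, and let $\partial\mathcal T$ consist of those with a neighbor that is not tame. By eq. S5, a fixed topology belongs to $\partial\mathcal T$ with probability at most $T^{-3}$.

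The distributions $\pi_{\beta_j}^0$ are independent of $A$. Therefore lemma 5(a) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E_0}\sum_j\sum_{\tau\in\partial\mathcal T}\pi_{\beta_j}^0(\tau)(W_\tau+2\gamma)\Big]\le2T^{-2}.$$
With probability $1-o(1)$, the double sum is thus at most $T^{-3/2}$. By eq. S5 and Markov's inequality, $\pi_{\beta_j}^0(\mathcal T)\ge\frac12$ for all $j$, except with probability $2T^{-3}$. On these events and $\mathcal E$, eq. S8 yields
$$\sum_j\frac{\pi_{\beta_j}(\partial\mathcal T)}{\pi_{\beta_j}(\mathcal T)}\le3T^{-3/2}. \tag{S11}$$

Start from $\mu=\prod_j\pi_{\beta_j}(\cdot\mid\mathcal T)$, and stop the run when some topology is not tame. The product target is invariant. By induction, the distribution of the state on runs not yet stopped is therefore bounded above by $\mu$ at every iteration.

A run can be stopped at the next step only if some current topology lies in $\partial\mathcal T$. By eq. S11, it is stopped within $T$ iterations with probability at most $3T^{-1/2}$. No tame topology contains $A$. Together with part (a), this also shows that the distribution after $T$ iterations is at total variation distance $1-o(1)$ from the target. ∎

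## SI text 6. Proof of theorem 3

We compare the sampler with the same algorithm run on the unmarked sites, which is independent of $A$. Step-by-step coupling errors would accumulate over $T$ iterations, so we need a comparison that does not grow with the run length.

### Changing the flow without changing the marginals

Adding a symmetric flow leaves the marginal distributions of a jump process unchanged. This device, and the control of fluctuations by entropy production, are familiar in statistical physics (Maes and Netočný, 2008; Gingrich et al., 2016). Write $\varphi(\rho)=\rho+\rho^{-1}-2$, and let KL denote relative entropy.

**Lemma 6.** *Let $X^0$ be a jump process with rates $P^0(x,dx')$, of total rate at most 1, that is reversible with respect to a probability distribution $\pi^0$. Let its initial distribution be $\mu=u_0\pi^0$, with $u_0$ bounded away from 0 and $\infty$. There is a measure $J$ on pairs of states, depending only on $(P^0,\pi^0,\mu)$ and of mass at most $\mathrm{KL}(\mu\|\pi^0)$, with the following property.*

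*Let $\rho(x,x')$ be symmetric and bounded away from 0 and $\infty$. Let $X^\rho$ start from $\mu$ and have rates $\rho P^0$. Then there is a process $Y$, with rates at most $(1+\rho)P^0$ and with the same marginal distribution as $X^0$ at each time, such that on every finite time interval*
$$\mathrm{KL}(\text{law of }Y\,\|\,\text{law of }X^\rho)\le\int\varphi(\rho)\,dJ.$$

*Proof.* Let $\Phi(dx,dx')=\pi^0(dx)P^0(x,dx')$, a symmetric measure. Let $u_s$ be the density of $X_s^0$; it obeys the same bounds as $u_0$. Put
$$g_s(x,x')=\big(1-u_s(x')/u_s(x)\big)_+,\qquad\kappa_s=\rho+(1-\rho)g_s.$$
Note that $\kappa_s$ lies between 1 and $\rho$. Let $Y$ start from $\mu$ and have rates $\kappa_sP^0$. We have
$$u_s(x)\kappa_s(x,x')=u_s(x)+(\rho-1)\min\{u_s(x),u_s(x')\}.$$
The last term is symmetric and cancels in the forward equation. So $u_s\pi^0$ solves the forward equation of $Y$. The rates are bounded, so this solution is unique and is the distribution of $Y_s$.

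The likelihood-ratio formula for jump processes (Brémaud, 1981) expresses the relative entropy as
$$\int\!\!\int u_s(x)\big[\kappa_s\log(\kappa_s/\rho)-\kappa_s+\rho\big]\,d\Phi\,ds.$$
The bracket is at most $(\kappa_s-\rho)^2/\rho=\varphi(\rho)g_s^2$. We may therefore take $dJ=\big(\int_0^\infty u_s(x)g_s^2\,ds\big)d\Phi$. Finally, since $1-z\le-\log z$,
$$\int u_s(x)g_s^2\,d\Phi\le\int\big(u_s(x)-u_s(x')\big)_+\log\frac{u_s(x)}{u_s(x')}\,d\Phi=-\frac d{ds}\mathrm{KL}(u_s\pi^0\|\pi^0).$$
Integrating over $s$ bounds the mass of $J$. ∎

### Comparison of the two samplers

For S1 the state is $x=\omega$. For S2 it is $x=\tau$, and we put $w(\tau)=Z_1(\tau)/Z_1^0(\tau)$. In both cases the posterior is proportional to $w\pi^0$, where $\pi^0=\pi_1^0$. Let $P$ and $P^0$ be the off-diagonal parts of the transition kernels for all sites and for the unmarked sites, respectively.

**Step 1: the initial distribution.** Mix the distribution of the initial topology with the uniform distribution, giving the latter weight $1/n$. This changes probabilities by at most $1/n$.

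For S1, also replace $\pi(t\mid\tau)$ by $\pi^0(t\mid\tau)$. On $\mathcal E$ and for tame $\tau$, the ratio of these densities on $B_1$ is at least $(1-\gamma)/(W_\tau+2\gamma)$. Their total variation distance is therefore at most $W_\tau-1+O(\gamma)$. By lemma 5(a) and eq. S5, the replacement changes probabilities by $o(1)$.

The resulting initial distribution $\mu$ depends only on $\mathcal D$. On $\mathcal E_0$, its density with respect to $\pi^0$ is bounded away from zero and is at most $e^{2n^2}$, by eq. S7. Hence $\mathrm{KL}(\mu\|\pi^0)\le2n^2$.

**Step 2: the change in rates.** The stationary flow of an MH kernel is the minimum of the forward and backward proposal flows (Tierney, 1998). Thus
$$w(x)P(x,dx')=\rho(x,x')P^0(x,dx') \tag{S12}$$
for a symmetric function $\rho$. For S1, $\rho$ lies between $w(x)$ and $w(x')$. For S2, it lies between $\rho_{\tau\tau'}$ and $\rho_{\tau'\tau}$, where
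$$\rho_{\tau\tau'}=\frac{w(\tau)\,w(\tau')^\alpha}{\sum_{\tau''}q^0(\tau,\tau'')\,w(\tau'')^\alpha},$$
and $q^0$ is the proposal of eq. 1 based on the unmarked sites.

Call a state *safe* if all topologies within two steps of its own are tame. By eq. S5, a fixed state is unsafe with probability at most $T^{-2}$. Define $\tilde\rho(x,x')=\rho(x,x')$ if at least one of the two states is safe and, for S1, both lie in $B_1$. Otherwise put $\tilde\rho=1$. The function $\tilde\rho$ is symmetric, and on $\mathcal E$ it is bounded away from 0 and $\infty$. We claim that for each pair of states
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\varphi(\tilde\rho)\mid A,\mathcal D\big]\le C\gamma. \tag{S13}$$

Since $\varphi$ is convex and nonnegative, it suffices to treat the two endpoints between which $\rho$ lies. Put $\bar W_\tau=W_\tau+2\gamma$. By lemma 5, each relevant value of $w$ lies in $[1-2\gamma,\bar W_\tau]$.

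For S1, and for S2 with $\alpha=0$, each endpoint is a value of $w$. Then $\varphi(w)\le\bar W_\tau-1+3\gamma$, which has mean $O(\gamma)$. For $\alpha>0$,
$$\rho_{\tau\tau'}\le\frac{\bar W_\tau\bar W_{\tau'}}{1-2\gamma},\qquad\frac1{\rho_{\tau\tau'}}\le\frac{\sum_{\tau''}q^0(\tau,\tau'')\bar W_{\tau''}}{(1-2\gamma)^2}.$$
Both right-hand sides are at least 1. Both have conditional mean $1+O(\gamma)$, by lemma 5(a) and Cauchy–Schwarz, because $q^0$ depends only on $\mathcal D$. This proves eq. S13.

**Step 3: the modified process stays safe.** On $\mathcal E$, apply lemma 6 with $\tilde\rho$. The measure $J$ depends only on $\mathcal D$ and has mass at most $2n^2$. By eq. S13, the relative entropy of $Y$ with respect to $X^{\tilde\rho}$ has expectation $O(n^2\gamma)=O(1/n)$ on $\mathcal E$. By Pinsker's inequality, their path distributions on $[0,4T]$ differ by $o(1)$ on average.

The marginals of $Y$ depend only on $\mathcal D$, and its rates are at most $(3+\varphi(\tilde\rho))P^0$. Average first over the marked sites using eq. S13, and then over $A$. The expected number of jumps of $Y$ into unsafe states before time $4T$ is at most $CT\cdot T^{-2}$. The initial state is unsafe with probability at most $T^{-2}$. Hence $Y$, and therefore $X^{\tilde\rho}$, stays safe until time $4T$ with probability $1-o(1)$.

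**Step 4: return to the sampler.** For S2, the rates $\rho P^0$ and $\tilde\rho P^0$ agree at safe states. For S1 they agree at safe states in $B_1$, except for jumps into $U=\{\omega\notin B_1:\tau\text{ tame}\}$.

The process $X^{\tilde\rho}$ is reversible with respect to $\pi^0$, so its density never exceeds $e^{2n^2}$. Couple it with the process of rates $\rho P^0$ until it becomes unsafe or either process enters $U$. By the symmetry of the flows, lemma 5(c) and eq. S7, the coupling ends in the latter way by time $4T$ with probability at most
$$(1+4T)\,e^{2n^2}\int_U(1+w)\,d\pi^0\le2(1+4T)\,e^{3n^2-n^3/4}=o(1).$$
With probability $1-o(1)$, the process with rates $\rho P^0$ therefore visits only safe states with $w\ge\frac12$ up to time $4T$.

By eq. S12, this process is the actual sampler, with iterations performed at rate $w(x)$. While $w\ge\frac12$, the first $T$ iterations take time at most $4T$ with probability $1-o(1)$. Thus, with probability $1-o(1)$, all states in the first $T$ iterations are safe, and none of them contains $A$. ∎
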